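# Does Reinforcement Learning Need a Clock to Match Bandits? Tight $S^2A$ Lower Bounds for Learning Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ji and Du (2021) proved that episodic reinforcement learning with $S$ states, $A$ actions and total reward at most $1$ admits regret $\widetilde O(\sqrt{SAK}+S^2A)$ over $K$ episodes. The first term is the contextual bandit rate, and they asked whether the second can be removed. Their learner uses policies that depend on the step within the episode, whereas a bandit policy is simply a map from states to actions.

We determine the minimax regret, up to logarithmic factors, when the learner must also use such *stationary* policies. If some stationary policy is optimal, the rate is $\sqrt{SAK}+S^2A$, so the additive term is necessary. If the best stationary policy is within $\eta$ of optimal, the rate against that policy is $\sqrt{SAK}+S\sqrt{A\eta K}+S^2A$. In particular, finding an $\epsilon$-best stationary policy takes $\widetilde\Theta(S^2A/\epsilon^2)$ episodes, which is $S$ times the cost for contextual bandits. The results hold for every horizon $H\ge\lceil\log_AS\rceil+4$, provided $\eta\ge e^{-\Omega(S)}$ when $H>S/2$. We also show that policies that change their decision rule at most $T$ times per episode still incur regret $\Omega(S^2A/T)$.

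## 1 Introduction

A contextual bandit (CB) learner with $S$ contexts and $A$ actions searches for a good map from contexts to actions, and its minimax regret is of order $\sqrt{SAK}$. Episodic reinforcement learning (RL) adds unknown transitions and a horizon $H$. Zhang, Ji and Du (2021) showed that these additions cost surprisingly little. If the transitions do not depend on the step and the total reward is at most $1$, their algorithm MVP has regret $\widetilde O(\sqrt{SAK}+S^2A)$. It finds an $\epsilon$-optimal policy in $\widetilde O(SA/\epsilon^2+S^2A/\epsilon)$ episodes. Here $\widetilde O$ hides logarithmic factors, including $\log H$.

They left open whether the $S^2A$ term is needed. Zhou et al. (2026) also point to an additive lower bound of the form $\Omega(S^{1+\alpha}A)$ as a way to separate RL from CB. The best separation we know of is a factor $\sqrt{\ln\ln\ln S}$ in the leading term (Chen, 2026).

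In this comparison the RL agent has a clock: it may act differently in the same state at different steps. Many agents used in practice do not observe the step (Pardo et al., 2018). A clock also makes the policy class larger, so one might expect an agent without one to learn at least as fast. We ask:

> **Is reinforcement learning still as easy as contextual bandits when both must use maps from states to actions?**

The answer is no, even when such a map is optimal.

### 1.1 Main Results

For a closed class $\Pi$ of Markov policies, write
$$V^\Pi=\max_{\pi\in\Pi}V_1^\pi(s_1),\qquad \eta_\Pi(M)=V_1^*(s_1)-V^\Pi,\qquad \mathrm{Regret}_\Pi(K)=\sum_{k=1}^K\big(V^\Pi-V_1^{\pi^k}(s_1)\big).$$
We write $\mathrm{sta}$ for the class of stationary, possibly randomized, policies. If $\eta_\Pi(M)=0$, then $\mathrm{Regret}_\Pi$ is the ordinary regret. Below, $c>0$ is a universal constant.

**Theorem 1.** *Let $S\ge8000$, $A\ge2$, $H\ge\lceil\log_AS\rceil+4$ and $\eta\in[0,1]$. If $H>S/2$, assume also that $\eta\ge e^{-S/800}$. Let $\mathcal M_\eta$ be the set of MDPs with these parameters, total reward at most $1$, and $\eta_{\rm sta}(M)\le\eta$.*

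*(a) For every $K\ge1$ and every learner that plays stationary policies, some $M\in\mathcal M_\eta$ has*
$$\mathbb E\,\mathrm{Regret}_{\rm sta}(K)\ge c\min\Big\{K,\ \sqrt{SAK}+S\sqrt{A\eta K}+S^2A\Big\}.$$

*(b) Let $0<\epsilon\le1/384$. Suppose a learner runs $K$ episodes with arbitrary policies, or makes $K$ calls to a generative model. Suppose that on every $M\in\mathcal M_\eta$, with probability at least $1/2$, it outputs a stationary policy of value at least $V^{\rm sta}-\epsilon$. Then*
$$K\ge c\Big(\frac{SA}{\epsilon^2}+\frac{\eta S^2A}{\epsilon^2}+\frac{S^2A}{\epsilon}\Big).$$

Every term is tight up to logarithms, and no other policy class is harder.

**Theorem 2.** *Let $\Pi$ be any nonempty closed class of Markov policies, $\lambda\in(0,1/2]$, $\delta\in(0,1)$ and $\iota=\ln(12S^2AH^2K/\delta)$. Algorithm 1 plays only policies in $\Pi$. On every MDP with total reward at most $1$, with probability at least $1-\delta$,*
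$$\mathrm{Regret}_\Pi(K)\le4\lambda\,\eta_\Pi(M)K+O\Big(\iota\sqrt{SAK}+\iota^2S^2A/\lambda\Big).$$
*Given $\eta\ge\eta_\Pi(M)$, the choice $\lambda=\min\{1/2,\ \iota S\sqrt{A/(\eta K)}\}$ yields $\widetilde O(\sqrt{SAK}+S\sqrt{A\eta K}+S^2A)$.*

A coarse clock does not remove the additive term either. Call step $h$ a *switch* of $\pi$ if $\pi_h\ne\pi_{h+1}$.

**Theorem 3.** *Let $A\ge2$, $1\le T\le S/32000$ and $4T+\lceil\log_AS\rceil+4\le H\le S/4$. Consider any learner that plays Markov policies with at most $T$ switches. For every $K$ there is an MDP with total reward at most $1$ and an optimal stationary policy on which its expected regret is at least $c\min\{K,S^2A/T\}$.*

These results have three consequences.

1. **The MVP bound is the exact rate for stationary learners.** Take $\eta=0$ and $H\le S/2$. The minimax regret is $\widetilde\Theta(\min\{K,\sqrt{SAK}+S^2A\})$ and the PAC complexity is $\widetilde\Theta(SA/\epsilon^2+S^2A/\epsilon)$.
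2. **With the same policies, RL is polynomially harder than CB.** For $\eta=1$ the PAC complexity is $\widetilde\Theta(S^2A/\epsilon^2)$. For $\epsilon\le1/S$, MVP reaches at least the same value with about $S$ times fewer episodes by leaving the class.
3. **Removing the additive term requires many switches.** Take $H=\lfloor S/4\rfloor$ and $K\approx S^2A/T$ in Theorem 3. A learner that plays Markov policies and has regret $\widetilde O(\sqrt{SAK})$ for all $K$ must be allowed $\widetilde\Omega(H)$ switches per episode.

Our lower bounds do not apply to learners that may switch at every step, such as MVP itself. We also make no claim that Algorithm 1 is computationally efficient.

| Policies played | Instances | Regret | Source |
|---|---|---|---|
| any | contextual bandits | $\Theta(\sqrt{SAK})$ | classical |
| any | all MDPs | $\widetilde O(\sqrt{SAK}+S^2A)$ | Zhang, Ji and Du (2021) |
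| any | a sequence of $(S,H)$, large $K$ | $\Omega(\sqrt{SAK\ln\ln\ln S})$ | Chen (2026) |
| stationary | $\eta_{\rm sta}=0$ | $\widetilde\Theta(\sqrt{SAK}+S^2A)$ | Theorems 1, 2 |
| stationary | all MDPs, against $V^{\rm sta}$ | $\widetilde\Theta(S\sqrt{AK})$ | Theorems 1, 2 |
| at most $T$ switches | $\eta_{\rm sta}=0$ | $\Omega(S^2A/T)$ | Theorem 3 |

*Table 1. Regret with total reward at most $1$. Every entry is capped at $K$. The theorems give the ranges of $H$.*

The proofs use three ideas, explained in Section 5.

1. A deadline forces a stationary policy to commit to one assignment of $\Omega(S)$ Boolean variables.
2. Each of $\Omega(SA)$ transition laws encodes a system of parity constraints on these variables. One system is satisfiable, and recognizing it takes $\Omega(S)$ samples.
3. The algorithm penalizes models in which its policy is far from optimal. This cancels the variance term that would otherwise cost a factor $\sqrt S$.

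## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\mathbb V(p,f)$ for the variance. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$.

**Episodic reinforcement learning.** An MDP $M$ has $S$ states, $A$ actions, horizon $H$, transition laws $P_{s,a}$, and reward laws with means $r(s,a)$. None of these depends on the step. Episodes begin at a fixed state $s_1$. A random initial state can be simulated with one more state and one more step.

**Assumption 1 (total reward at most 1).** *Rewards are nonnegative. From every state and under every policy, the rewards of $H$ steps sum to at most $1$ almost surely.*

A Markov policy is a sequence of decision rules $\pi_h(\cdot\mid s)$, $h\in[H]$. It is *stationary* if $\pi_1=\dots=\pi_H$. The value functions $V_h^\pi$ and $V_h^*$ are defined as usual. They lie in $[0,1]$ and vanish at $h=H+1$. We call $\pi$ optimal if $V_1^\pi(s_1)=V_1^*(s_1)$.

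**Sample complexity.** Before episode $k$ the learner selects $\pi^k$, using all earlier observations and its own randomness. If it plays in $\Pi$, each term of $\mathrm{Regret}_\Pi(K)$ is nonnegative. By Markov's inequality, a uniformly chosen $\pi^k$ is then within $4\,\mathrm{Regret}_\Pi(K)/K$ of $V^\Pi$ with probability at least $3/4$. Thus Theorem 2 with $\delta=1/4$ matches Theorem 1(b).

## 3 Background and Related Work

**Horizon-free bounds.** After MVP, Li, Wang and Yang (2021), Zhang, Ji and Du (2022) and Zhou et al. (2026) removed all dependence on $H$, at the price of a larger dependence on $S$ and $A$. The first two use stationary policies as tools for exploration, but their learners are not restricted to them. Additive terms have been eliminated for step-dependent transitions (Zhang, Chen, Lee and Du, 2024) and for discounted MDPs with a generative model (Li et al., 2020). In both settings, dynamic programming returns a policy of the required form. Theorem 1(b) shows that this fails to carry over to stationary policies with a finite horizon, even with a generative model.

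**Previous lower bounds.** Hiding one good arm at the leaves of a tree is standard (Auer et al., 2002; Domingues et al., 2021). Jin et al. (2020) prove an $S^2A$ lower bound for reward-free exploration, using sign perturbations of the uniform law in the style of Paninski (2008). We use the same perturbations, but with a single known reward function.

The closest work is Chen (2026). There the remaining time lets one state serve several purposes, and a $\chi^2$ computation hides which purpose an arm is good for. Chen's bound covers all learners and gains an iterated logarithm. Ours restricts the policies and gains a polynomial factor.

**Restricted policy classes.** Jia et al. (2023) study competing with a policy class when the output may lie outside it. They observe that tabular algorithms then give a sample complexity linear in $SA$. Theorem 1 shows that leaving the class is essential for this. Daniely and Shalev-Shwartz (2014) found a statistical benefit of this kind in multiclass classification. Scherrer and Lesner (2012) showed that non-stationary policies reduce error propagation in approximate dynamic programming.

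**Borrowed tools.** Encoding a truth assignment in a memoryless policy goes back to Littman (1994), in partially observed models. Our planted constraints form a censored block model (Abbe et al., 2014), and the second-moment argument is of the kind used by Mossel, Neeman and Sly (2015). Algorithm 1 constrains a model along its own optimal value function, as do Zhang and Ji (2019). It uses penalized optimism, as do Bartlett and Tewari (2009). The telescoping of variances follows the analysis of MVP.

## 4 Main Construction and Algorithm

### 4.1 The Hard MDPs

Let $m=\lfloor S/80\rfloor$, so that $m\ge100$ and $m\ge S/81$. Put $d=\lceil\log_Am\rceil$, $N=mA$ and $H'=H-d-4\ge0$. The construction has two further parameters, $p\in(0,1/2]$ and $\theta\in(0,1]$.

**The graph.** We use a multigraph on $[m]$ with edge set $E$, in which edge $e$ has endpoints $u_e,v_e$. Loops are allowed. A set $F\subseteq E$ is *even* if each vertex occurs an even number of times among its endpoints. The empty set is even.

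**Lemma 4.** *There is a multigraph with $|E|=16m$ and $\sum_{F\text{ even}}400^{-|F|}\le1.043$.*

Fix such a graph, and let $\nu$ be the law of a uniform endpoint of a uniform edge. For $\sigma\in\{\pm1\}^E$ and $x\in\{\pm1\}^m$, define
$$\mathrm{corr}(\sigma,x)=\frac1{|E|}\sum_e\sigma_ex_{u_e}x_{v_e}.$$
Call $\sigma$ *frustrated* if $\mathrm{corr}(\sigma,x)\le1/2$ for all $x$.

**The hidden parameters.** Draw $I\in[N]$ and $x^*\in\{\pm1\}^m$ uniformly, and set $\sigma^I_e=x^*_{u_e}x^*_{v_e}$. For $i\ne I$, draw $\sigma^i$ uniformly among the frustrated vectors. All draws are independent. We call $I$ the *planted arm* and the other indices *decoys*.

**Delay lines.** A delay line is a row of $L$ states. At each step the process advances with probability $q$ and otherwise stays. An empty line is skipped. We set
$$(L,q)=\big(\lceil H'/2\rceil,\,1\big)\ \text{ if }H\le S/2,\qquad (L,q)=\big(m,\,4m/(3H')\big)\ \text{ if }H>S/2.$$

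**States and transitions.** Rewards are zero and actions have no effect unless stated otherwise. There is an absorbing sink. From $s_1$ the process enters one of two branches, each with probability $1/2$. Both lead to the same $2m$ *literal states* $(u,\omega)\in[m]\times\{\pm1\}$.

- *Audit branch.* The process crosses a deterministic path of $d$ states and moves to a state $c_u$, with $u\sim\nu$. At $c_u$, action 1 leads to $(u,+1)$ and all other actions lead to $(u,-1)$.
- *Search branch.* The process crosses a delay line and reaches the root of a deterministic tree of depth $d$. Level $j$ has $\lceil m/A^{d-j}\rceil$ nodes, and the actions are assigned to children so that each of the $m$ leaves is reachable. The $N$ leaf–action pairs are the *arms*.
- *Arms.* Arm $i$ leads to the sink with probability $1-p$. It leads to the *constraint state* $(e,\tau)\in E\times\{\pm1\}$ with probability $p(1+\theta\tau\sigma^i_e)/(2|E|)$.
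- *Constraint states.* At $(e,\tau)$, action 1 selects $\omega=+1$ and all other actions select $\omega=-1$. The next state is $(u_e,\omega)$ or $(v_e,\tau\omega)$, each with probability $1/2$.
- *Literal states.* Action 1, called *cash*, pays $1/2$ and leads to the sink. Every other action, called *wait*, leads through a second delay line to a goal state. The goal pays $1$ and leads to the sink.

The tree has at most $2m+d+1$ nodes. The number of states is therefore at most $37m+2d+4+2L\le40m+2L\le S$, and we pad with copies of the sink. A trajectory contains at most one nonzero reward, so Assumption 1 holds. Only the transitions of the arms are unknown.

### 4.2 The Algorithm

Before episode $k$, let $n^k(s,a)$ be the number of visits to $(s,a)$, and let $\hat P_{s,a}$ and $\hat r(s,a)$ be the empirical estimates. For an unvisited pair, take $\hat P_{s,a}$ uniform and $\hat r(s,a)=0$. Put $b(s,a)=\iota/\max\{n^k(s,a),1\}$.

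A *model* is a pair $(\tilde P,\tilde r)$ with $\tilde r\ge0$ whose optimal values $\tilde V^*_h$ lie in $[0,1]$. It is *plausible* if, for all $s,a,s',h$, with $b=b(s,a)$,
$$\Big|\sqrt{\tilde P_{s,a}(s')}-\sqrt{\hat P_{s,a}(s')}\Big|\le2\sqrt b,\qquad\Big|\sqrt{\tilde r(s,a)}-\sqrt{\hat r(s,a)}\Big|\le2\sqrt b,\tag{1}$$
$$\big|(\tilde P_{s,a}-\hat P_{s,a})\tilde V^*_{h+1}\big|\le\sqrt{2b\,\mathbb V(\tilde P_{s,a},\tilde V^*_{h+1})}+b.\tag{2}$$

> **Algorithm 1.** In each episode, choose a plausible model and a policy $\pi\in\Pi$ that jointly maximize
> $$\tilde V_1^\pi(s_1)-\lambda\big(\tilde V_1^*(s_1)-\tilde V_1^\pi(s_1)\big),$$
> and play $\pi$. If no model is plausible, play any policy in $\Pi$.

The maximum exists by compactness.

## 5 Technique Overview

**Main difficulty.** To obtain $S^2A$, we must make the learner spend $\Omega(S)$ samples on a typical state–action pair. With one reward function, a transition law usually matters only through its averages of $V^*_{h+1}$, which are cheap to estimate. Counting arguments do not help, since a deterministic stationary policy has only $S\log_2A$ bits.

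**Technique 1: a deadline enforces consistency.** The audit branch reaches a literal early, when waiting is better. The search branch reaches it late, when cashing is better. A policy with a clock does both and has nothing to learn. A stationary policy must choose.

To pass the audit of $u$, it must wait at one of the two literals of $u$. The literals at which it cashes therefore define an assignment $x$. The constraint state $(e,\tau)$ then has full value only if $x_{u_e}x_{v_e}=\tau$. So the value of arm $i$ is governed by $\max_x\mathrm{corr}(\sigma^i,x)$, a maximum of exponentially many linear functions of its transition law.

**Technique 2: decoys that look satisfiable.** If the other arms were uniform, counting collisions would reveal the planted arm after about $\sqrt S$ pulls. Our decoys have essentially the same collision statistics as the planted arm. They differ from it in the products of signs around cycles. Until an arm has been pulled $\Omega(m)$ times, the observed edges are unlikely to contain a cycle.

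**Technique 3: penalized optimism.** A policy in $\Pi$ need not be greedy, so we must control errors along $\tilde V^\pi$, while (2) controls only $\tilde V^*$. Handling the difference costs a factor $S$. However, $\tilde V^*-\tilde V^\pi$ is a nonnegative supermartingale in the model. Its total variance is thus bounded in terms of its initial value, which is exactly what the algorithm penalizes.

## 6 Proof of Theorem 1

The lemmas of this section, and Lemma 4, are proved in Appendix B.

### 6.1 The Value of a Stationary Policy

Let the process continue beyond step $H$, with later rewards discarded. Let $D_1,D_2$ be the independent crossing times of the two delay lines. Define
$$\alpha=\mathbb P[D_1\le H'],\qquad\beta=\mathbb P[D_1+D_2<H'],\qquad g=\alpha/2-\beta.$$
The audit branch reaches a literal at step $d+3$. There, cashing is worth $1/2$ and waiting is worth $\alpha$. The search branch reaches a literal at step $D_1+d+4$. Averaged over the delays, cashing there is worth $\alpha/2$ and waiting is worth $\beta$.

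**Lemma 5.** *We have $\alpha\ge0.98$ and $\beta\le e^{-S/800}$, and hence $g\in[1/4,1/2]$. If $H\le S/2$, then $\alpha=1$ and $\beta=0$.*

In particular, $\beta\le\eta$ under the hypotheses of Theorem 1. Let $w_\pi(i)$ be the probability that a stationary policy $\pi$, started at the root of the tree, selects arm $i$. It does not depend on the hidden parameters.

**Lemma 6.** *Every MDP of the construction satisfies $\eta_{\rm sta}(M)\le p(\beta+1-\theta)/2$. Moreover, every stationary $\pi$ satisfies*
$$V^{\rm sta}-V_1^\pi(s_1)\ge\Gamma\,\big(1-w_\pi(I)\big),\qquad\text{where }\Gamma=p\theta/64.\tag{3}$$

### 6.2 Hiding the Planted Arm

The *tape* of an arm is the infinite sequence of its outcomes. Let $\mu_1$ be the law of the planted tape and $\mu_0$ the law of a decoy tape, each averaged over the sign vector.

**Lemma 7.** *If $t\le m/(50p\theta^2)$, then the laws of the first $t$ symbols under $\mu_0$ and $\mu_1$ are within total variation distance $1/8$.*

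**Lemma 8.** *Let $N\ge8$ and $t\ge1$. Let $\mu_0,\mu_1$ be any laws of tapes whose first $t$ symbols are within total variation distance $1/8$. A randomized procedure adaptively reads $N$ independent tapes, each in order, and outputs $\hat I\in[N]$. Suppose it reads at most $Nt/8$ symbols in expectation when all tapes have law $\mu_0$. If a uniformly chosen tape $I$ has law $\mu_1$ and the others have law $\mu_0$, then $\mathbb P[\hat I=I]\le3/8$.*

Take $t=\lfloor m/(50p\theta^2)\rfloor\ge m/(100p\theta^2)$. Lemma 8 then applies to any procedure that reads at most
$$K_0=\frac{m^2A}{800p\theta^2}\tag{4}$$
symbols in expectation.

We also use the usual *bandit family*, which consists of the tree, the goal and the sink. Episodes start at the root. Arm $I$ leads to the goal with probability $(1+\theta)/2$, and the other arms do so with probability $1/2$. Otherwise an arm leads to the sink. Here $\eta_{\rm sta}=0$, and the inequality in (3) holds with $\Gamma=\theta/2$.

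For this family let $\theta^2\le1/20$ and $t=\lfloor1/(20\theta^2)\rfloor$. The $\chi^2$ divergence of $t$ symbols is $(1+\theta^2)^t-1\le1/16$, so the total variation distance is at most $1/8$. Lemma 8 applies with $K_0=N/(320\theta^2)$.

### 6.3 Regret and PAC Analysis

An episode, or a call to the generative model, reads at most one symbol. All other transitions can be simulated. This gives two facts for either family.

*Regret.* Let $K'\le\min\{K,K_0\}$ be a positive integer. Run the learner for $K'$ episodes, draw $k\in[K']$ uniformly, and draw $\hat I\sim w_{\pi^k}$. Lemma 8 gives $\frac1{K'}\sum_{k\le K'}\mathbb E\,w_{\pi^k}(I)\le3/8$. Later episodes contribute nonnegative regret. By (3), some MDP of the family therefore has
$$\mathbb E\,\mathrm{Regret}_{\rm sta}(K)\ge\tfrac58\Gamma K'.\tag{5}$$

*PAC.* Suppose $\Gamma=3\epsilon$. By (3), a stationary policy within $\epsilon$ of $V^{\rm sta}$ has $w_\pi(I)\ge2/3$, and so it identifies $I$. Since $1/2>3/8$, a learner that succeeds on the whole family needs
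$$K>K_0.\tag{6}$$

**Putting all together.** For part (a) we apply (5) three times.

1. Take $p=1/2$ and $\theta=1$. Then $\eta_{\rm sta}\le\beta\le\eta$, $\Gamma=1/128$ and $K_0=m^2A/400$. The regret is $\Omega(\min\{K,S^2A\})$. This settles the case $K\le S^2A$, so assume $K>S^2A$ from now on.
2. If $\eta K\ge m^2A$, take $p=\eta/2$ and $\theta^2=m^2A/(400\eta K)$. Then $\eta_{\rm sta}\le p\le\eta$ and $K_0=K$. The regret is $\Omega(\eta\theta K)=\Omega(S\sqrt{A\eta K})$. If $\eta K<m^2A$, then $S\sqrt{A\eta K}\le S^2A$ and item 1 suffices.
3. Take the bandit family with $\theta^2=N/(320K)$. The regret is $\Omega(\sqrt{SAK})$.

The largest of the three terms is at least a third of their sum, which proves (a).

For part (b) we apply (6) three times.

1. Taking $\theta=1$ and $p=192\epsilon$ gives $\eta_{\rm sta}\le\beta\le\eta$ and $K_0=\Omega(S^2A/\epsilon)$.
2. If $\eta\ge384\epsilon$, taking $p=\eta/2$ and $\theta=384\epsilon/\eta$ gives $\eta_{\rm sta}\le\eta$ and $K_0=\Omega(\eta S^2A/\epsilon^2)$. Otherwise this term is $O(S^2A/\epsilon)$.
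3. The bandit family with $\theta=6\epsilon$ gives $K_0=\Omega(SA/\epsilon^2)$.

This proves (b). ∎

## 7 Proofs of Theorems 2 and 3

### 7.1 The Matching Upper Bound

For the analysis, stop episode $k$ at the first step $\bar h$ at which $\sum_{h\le\bar h}1/\max\{n^k(s_h,a_h),1\}\ge1$. Put $\bar h=H$ if there is no such step. Let $\xi_k\in[0,2]$ be the stopped sum. Let $\phi_k$ be its expectation given the past and $\pi^k$, and put $\Lambda_k=\iota\phi_k$. The next two lemmas are proved in Appendix C.

**Lemma 9.** *With probability at least $1-\delta$, the true model is plausible in every episode and $\sum_k\Lambda_k\lesssim SA\iota^2$.*

**Lemma 10.** *Fix an episode in which the true model is plausible. Let $(\tilde P,\tilde r)$ and $\pi$ be the algorithm's choices, and write $\Lambda=\Lambda_k$. Put $\Delta=V_1^*(s_1)-V_1^\pi(s_1)$ and $\tilde\eta=\tilde V_1^*(s_1)-\tilde V_1^\pi(s_1)$. Then*
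$$\tilde V_1^\pi(s_1)-V_1^\pi(s_1)\lesssim\sqrt\Lambda+\sqrt{S\Lambda(\tilde\eta+\Delta)}+S\Lambda.$$

*Proof of Theorem 2.* Work on the event of Lemma 9, and write $\eta_\Pi=\eta_\Pi(M)$. The true model together with the best policy in $\Pi$ is a candidate in Algorithm 1. Hence
$$\tilde V_1^\pi(s_1)-\lambda\tilde\eta\ge V_1^*(s_1)-(1+\lambda)\eta_\Pi.$$
Apply Lemma 10 and use $C\sqrt{xy}\le\lambda y+C^2x/(4\lambda)$ to get
$$\Delta\le(1+\lambda)\eta_\Pi-\lambda\tilde\eta+\lambda(\tilde\eta+\Delta)+O\big(\sqrt\Lambda+S\Lambda/\lambda\big).$$
The terms in $\tilde\eta$ cancel. Since $(1+\lambda)/(1-\lambda)\le1+4\lambda$,
$$\Delta-\eta_\Pi\le4\lambda\eta_\Pi+O\big(\sqrt\Lambda+S\Lambda/\lambda\big).$$
The left side is the episode's contribution to $\mathrm{Regret}_\Pi$. Sum over episodes, using $\sum_k\sqrt{\Lambda_k}\le\sqrt{K\sum_k\Lambda_k}$ and Lemma 9. ∎

### 7.2 Policies with Few Switches

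*Proof of Theorem 3.* Let $J=4T$ and $m=\lfloor S/(80J)\rfloor\ge100$. Define $d$ and $H'$ from $m$ as before, so that $H'\ge J$. Take $J$ copies of the construction with $p=1/2$, $\theta=1$, empty delay lines and independent hidden parameters. Let $I_j$ be the planted arm of copy $j$. We connect the copies by two paths.

- The episode starts on an entry path $y_1,\dots,y_J$. From $y_j$ it moves to the start of copy $j$ with probability $1/(J-j+1)$, and otherwise to $y_{j+1}$. Each copy is thus entered with probability $1/J$.
- The goals are replaced by one deterministic exit path $z_1,\dots,z_{H'}$. Its last state pays $1$ and leads to the sink. Waiting in copy $j$ leads to $z_j$.

There are at most $40mJ+2H\le S$ states.

In copy $j$, the audit branch reaches a literal at step $j+d+3$, and waiting then pays at step $H$. The search branch reaches a literal at step $j+d+4$, which is one step too late for waiting. So each copy behaves as in Section 6.1 with $\alpha=1$ and $\beta=0$. By Lemma 6, a stationary policy is optimal in every copy, and hence overall.

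Let $\pi$ be a Markov policy, and let $w^j_\pi$ be the law of the arm it selects in copy $j$. Among the states of copy $j$ at which the action matters, only the literals can be visited at two different steps. So if $j+d+3$ is not a switch of $\pi$, then $\pi$ acts on copy $j$ as a stationary policy, and (3) applies with $\Gamma=1/128$. At most $T$ copies are exceptions, and the loss on those is nonnegative. Therefore
$$V_1^*(s_1)-V_1^\pi(s_1)\ge\frac\Gamma J\Big(\sum_{j=1}^J\big(1-w_\pi^j(I_j)\big)-T\Big).$$

Let $K'=\min\{K,\lfloor Jm^2A/400\rfloor\}$. Whatever the tapes contain, $K'$ episodes read at most $K'/J\le K_0$ symbols of copy $j$ in expectation. Apply Lemma 8 to copy $j$, simulating the other copies. This gives $\frac1{K'}\sum_{k\le K'}\mathbb E\,w^j_{\pi^k}(I_j)\le3/8$ for each $j$. The expected regret, averaged over the hidden parameters, is thus at least
$$\Gamma K'\big(\tfrac58-\tfrac14\big)=\Omega\big(\min\{K,S^2A/T\}\big).\qquad∎$$

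## 8 Conclusion

When a stationary policy is optimal and the learner must play stationary policies, the bound $\sqrt{SAK}+S^2A$ can be improved only by logarithmic factors. Without the promise of optimality, even its leading term is out of reach. So RL matches contextual bandits only when the agent can use the step within the episode.

Two questions remain. One is whether $S^2A/T$ is the right additive term for policies with $T$ switches. The other is whether the lower bound survives when $H\gg S$ and a stationary policy is exactly optimal, rather than optimal up to $e^{-\Omega(S)}$.

## Appendix A. Technical Lemmas

**Lemma 11 (Bernstein's inequality).** *Consider $n$ i.i.d. variables in $[0,1]$ with variance $\varsigma^2$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2\varsigma^2\iota/n}+\iota/n$ of their mean.*

**Lemma 12.** *Let $P,Q$ be distributions with $\sum_s(\sqrt{Q(s)}-\sqrt{P(s)})^2\le\kappa$, and let $|f|\le1$. Then*
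$$|(Q-P)f|\le2\sqrt{\kappa\,\mathbb V(P,f)}+2\kappa,\qquad\mathbb V(Q,f)\le2\mathbb V(P,f)+8\kappa.$$

*Proof.* Put $f_0=f-Pf$, so that $|f_0|\le2$ and $(Q-P)f=(Q-P)f_0$. For the first bound, write
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$$
and apply Cauchy–Schwarz to the first term. For the second, use $\mathbb V(Q,f)\le Qf_0^2$ and $Q\le2P+2(\sqrt Q-\sqrt P)^2$. ∎

## Appendix B. Missing Proofs for the Lower Bound

### B.1 Proof of Lemma 4

For uniform $x\in\{\pm1\}^m$, the mean of $\prod_{e\in F}x_{u_e}x_{v_e}$ is $1$ if $F$ is even and $0$ otherwise. So for any reals $(y_e)$,
$$\mathbb E_x\prod_e(1+x_{u_e}x_{v_e}y_e)=\sum_{F\text{ even}}\ \prod_{e\in F}y_e.\tag{7}$$
Set $y_e=1/400$, and draw all $32m$ endpoints independently and uniformly. With $\bar x=\frac1m\sum_ux_u$, the expectation of (7) is
$$\mathbb E_x(1+\bar x^2/400)^{16m}\le\mathbb E_xe^{am\bar x^2},\qquad a=0.04.$$
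Let $\gamma$ be standard normal. Since $\cosh z\le e^{z^2/2}$,
$$\mathbb E_xe^{am\bar x^2}=\mathbb E_\gamma\mathbb E_xe^{\gamma\sqrt{2a/m}\sum_ux_u}\le\mathbb E_\gamma e^{a\gamma^2}=(1-2a)^{-1/2}<1.043.$$
Some graph does no worse than the expectation. ∎

### B.2 Proof of Lemma 5

If $H\le S/2$, then $D_1=D_2=\lceil H'/2\rceil$, so $\alpha=1$ and $\beta=0$.

Otherwise $H'\ge39m$, so $q\le1$. Let $X\sim\mathrm{Bin}(H',q)$, which has mean $4m/3$. The multiplicative Chernoff bounds give
$$1-\alpha=\mathbb P[X<m]\le e^{-m/24}\le0.02,\qquad\beta\le\mathbb P[X\ge2m]\le e^{-m/9}\le e^{-S/800}.\qquad∎$$

### B.3 Proof of Lemma 6

Define
$$v=\frac\alpha2+\frac p2\Big(\beta+g\,\frac{3+\theta}4\Big).$$

*A stationary policy attains $v$.* Cash exactly at the literals $(u,x^*_u)$. At $c_u$, move to $(u,-x^*_u)$. Select arm $I$, and at $(e,\tau)$ select $\omega=x^*_{u_e}$. The audit branch is worth $\alpha$. Given that the arm leads to a constraint state, the next literal cashes with probability $\frac12+\frac12\cdot\frac{1+\theta}2=\frac{3+\theta}4$. The value is therefore $v$.

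*Deterministic stationary policies.* Let $\pi$ be such a policy, and let $i$ be its arm. Let $B$ be the set of variables both of whose literals cash. Set $x_u=+1$ if $(u,+1)$ cashes, and $x_u=-1$ otherwise. Then $(u,\omega)$ cashes only if $\omega=x_u$ or $u\in B$.

The audit branch is worth at most $\alpha-(\alpha-\frac12)\nu(B)$. The search branch is worth $p(\beta+g\rho)$, where $\rho$ is the probability of reaching a cashing literal given that the arm leads to a constraint state. Here we use that the literal reached is independent of the delays.

If $\tau\ne x_{u_e}x_{v_e}$, then at most one of the two successors of $(e,\tau)$ agrees with $x$, whichever $\omega$ is selected. So from $(e,\tau)$ the next literal agrees with $x$ with probability at most $(3+\tau x_{u_e}x_{v_e})/4$. The edge $e$ is uniform, $\mathbb E[\tau\mid e]=\theta\sigma^i_e$, and the variable of the next literal has law $\nu$. Hence
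$$\rho\le\frac{3+\theta\,\mathrm{corr}(\sigma^i,x)}4+\nu(B).$$
Since $pg\le\frac14\le\alpha-\frac12$, the terms in $\nu(B)$ from the two branches have a nonpositive sum. Thus
$$V_1^\pi(s_1)\le v-\frac{pg\theta}8\big(1-\mathrm{corr}(\sigma^i,x)\big)\le v-\Gamma\,\mathbb I[i\ne I],$$
because decoys are frustrated and $g\ge1/4$.

*Randomized stationary policies.* Each state at which the action matters is visited at most once per episode. We may therefore draw the action of every state independently in advance, without changing the value. Averaging the last display proves $V^{\rm sta}=v$ and (3).

*The optimal value.* Under any policy, the audit branch is worth at most $\alpha$. In the search branch the reward is zero with probability $1-p$. Otherwise it is at most $\frac12\mathbb I[D_1\le H']+\mathbb I[D_1+D_2<H']$. So $V_1^*(s_1)\le\frac\alpha2+\frac p2(\frac\alpha2+\beta)$, and
$$\eta_{\rm sta}(M)\le\frac p2\Big(\beta+g\,\frac{1-\theta}4\Big)\le\frac p2(\beta+1-\theta).\qquad∎$$

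### B.4 Proof of Lemma 7

Let $\bar\mu$ be the law of a tape whose sign vector is uniform on all of $\{\pm1\}^E$. By Hoeffding's inequality and a union bound over $x$, such a vector fails to be frustrated with probability at most $2^me^{-|E|/8}\le e^{-m}$. In particular, frustrated vectors exist, and $\mu_0$ is within total variation distance $e^{-m}$ of $\bar\mu$.

We now compare the first $t$ symbols under $\mu_1$ and $\bar\mu$. The *location* of a symbol is its edge, or the sink. The sequence of locations has the same law for every $\sigma$, so we condition on it. Let $n_e$ be the number of occurrences of $e$. Given $\sigma$, the signs observed on different edges are independent. Those on $e$ have law $Q_e^{\sigma_e}$, where $Q_e^\pm$ is the law of $n_e$ independent signs with mean $\pm\theta$. Put
$$\bar Q_e=\frac{Q_e^++Q_e^-}2,\qquad y_e=\frac{Q_e^+-Q_e^-}{Q_e^++Q_e^-},$$
with $y_e$ defined on the support of $\bar Q_e$. Then $Q_e^{\pm}=\bar Q_e(1\pm y_e)$.

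Under $\bar\mu$ the signs have law $\prod_e\bar Q_e$, so the $y_e$ are independent with mean zero. Their second moments satisfy
$$\mathbb E\,y_e^2=\sum\frac{(Q_e^+-Q_e^-)^2}{2(Q_e^++Q_e^-)}\le\sum\Big(\sqrt{Q_e^+}-\sqrt{Q_e^-}\Big)^2=2\big(1-(1-\theta^2)^{n_e/2}\big)\le2n_e\theta^2.$$
By (7), the likelihood ratio of $\mu_1$ to $\bar\mu$ is $\sum_{F\text{ even}}\prod_{e\in F}y_e$. The summands are orthogonal. So the conditional second moment of the ratio is at most $\sum_{F\text{ even}}\prod_{e\in F}2n_e\theta^2$.

The counts are multinomial, so
$$\mathbb E\prod_{e\in F}n_e=t(t-1)\cdots(t-|F|+1)\Big(\frac p{|E|}\Big)^{|F|}\le\Big(\frac{tp}{|E|}\Big)^{|F|}.$$
Since $2\theta^2tp/|E|\le1/400$, Lemma 4 gives $1+\chi^2\le1.043$. The total variation distance between $\mu_1$ and $\mu_0$ on $t$ symbols is thus at most $\frac12\sqrt{0.043}+e^{-m}<\frac18$. ∎

### B.5 Proof of Lemma 8

Let $\mathbb P_0$ be the law when all tapes have law $\mu_0$, and let $\mathbb P_i$ be the law given $I=i$. Let $\mathcal F_i$ be the event that the procedure outputs $i$ or asks for more than $t$ symbols of tape $i$.

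This event is determined by the first $t$ symbols of tape $i$, the other tapes, and the internal randomness. Hence $\mathbb P_i[\mathcal F_i]\le\mathbb P_0[\mathcal F_i]+1/8$. Markov's inequality gives $\sum_i\mathbb P_0[\mathcal F_i]\le1+N/8$. Therefore
$$\mathbb P[\hat I=I]\le\frac1N\sum_i\mathbb P_i[\mathcal F_i]\le\frac1N+\frac18+\frac18\le\frac38.\qquad∎$$

## Appendix C. Missing Proofs for the Upper Bound

### C.1 Proof of Lemma 9

*Plausibility.* Draw in advance an i.i.d. sequence of outcomes for each pair $(s,a)$. For each pair and each $n\le KH$, apply Lemma 11 to the reward, to the $S$ next-state indicators, and to the $H$ functions $V^*_{h+1}$. There are at most $3S^2AH^2K$ applications, so all succeed with probability at least $1-\delta/2$. This gives (2).

For the reward and the indicators, the variance is at most the mean. So the mean $x$ and the estimate $y$ satisfy $|x-y|\le\sqrt{2xb}+b$. Suppose $D=|\sqrt x-\sqrt y|$ exceeded $2\sqrt b$. Then
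$$|x-y|\ge D\max\{\sqrt x,D\}\ge\tfrac34D\sqrt x+\tfrac14D^2>\sqrt{2xb}+b,$$
a contradiction. This gives (1). For unvisited pairs both conditions are trivial, since $b\ge1$.

*The sum.* We use $\xi_k\le2$, the bound $1/\max\{n,1\}\le2/(1+n)$, and $\min\{1,z\}\le\log_2(1+z)$ for $z\ge0$. They give
$$\xi_k\le2\sum_{s,a}\min\Big\{1,\frac{n^{k+1}(s,a)-n^k(s,a)}{1+n^k(s,a)}\Big\}\le2\sum_{s,a}\log_2\frac{1+n^{k+1}(s,a)}{1+n^k(s,a)}.$$
Hence $\sum_k\xi_k\le2SA\log_2(1+KH)$.

On $[0,2]$ we have $e^{-\xi/2}\le1-\xi/4$. So $\exp\sum_{j\le k}(\phi_j/4-\xi_j/2)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\phi_k\le2\sum_k\xi_k+4\ln(2/\delta)\lesssim SA\iota.\qquad∎$$

### C.2 Proof of Lemma 10

All expectations are over one episode of $\pi$ in the true MDP, given the past. Write
$$\langle\zeta\rangle=\mathbb E\sum_{h\le\bar h}\zeta_h(s_h,a_h),\qquad\mathcal V(f)=\mathbb E\sum_{h\le\bar h}\mathbb V(P_{s_h,a_h},f_{h+1}).$$
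The event $\{h\le\bar h\}$ is determined by the first $h-1$ state–action pairs. We have $\langle b\rangle=\Lambda$, $\langle r\rangle\le1$ and $\mathbb P[\bar h<H]\le\phi_k\le\Lambda$. Define
$$G=V^*-V^\pi,\qquad W=\tilde V^*-\tilde V^\pi,\qquad Z=\tilde V^\pi-V^\pi,$$
$$\psi_h(s,a)=\tilde r(s,a)-r(s,a)+(\tilde P_{s,a}-P_{s,a})\tilde V^\pi_{h+1},\qquad\Psi=\langle|\psi|\rangle.$$
Then $G,W\in[0,1]$, $|Z|\le1$ and $\tilde V^*-V^*=W+Z-G$.

Let $\mathbb E_a$ denote the mean over $a\sim\pi_h(\cdot\mid s)$. The Bellman equations give
$$Z_h(s)=\mathbb E_a\big[\psi_h(s,a)+P_{s,a}Z_{h+1}\big].\tag{8}$$
Since $Z_{H+1}=0$, unrolling (8) up to $\bar h$ gives $Z_1(s_1)\le\Psi+\Lambda$. It remains to bound $\Psi$.

*Step 1: one transition.* Fix $(s,a,h)$ and drop these indices. Both models satisfy (1). Therefore $|\tilde r-r|\le8\sqrt{rb}+16b$, and Lemma 12 applies with $\kappa=16Sb$ to $Q=\tilde P$ and to $Q=\hat P$. Decompose
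$$(\tilde P-P)\tilde V^\pi=(\tilde P-\hat P)\tilde V^*+(\hat P-P)V^*+(\hat P-P)(\tilde V^*-V^*)-(\tilde P-P)W.$$
Bound the first two terms by (2), applied to the chosen model and to the true model. Bound the last two by Lemma 12.

Let $X=\mathbb V(P,W)+\mathbb V(P,Z)+\mathbb V(P,G)$. Then $\mathbb V(P,\tilde V^*-V^*)\le3X$, and Lemma 12 gives $\mathbb V(\tilde P,\tilde V^*)\lesssim\mathbb V(P,V^*)+X+Sb$. Altogether,
$$|\psi|\lesssim\sqrt{b\,(r+\mathbb V(P,V^*))}+\sqrt{SbX}+Sb.$$
By Cauchy–Schwarz,
$$\Psi\lesssim\sqrt{\Lambda(1+\mathcal V(V^*))}+\sqrt{S\Lambda\big(\mathcal V(W)+\mathcal V(Z)+\mathcal V(G)\big)}+S\Lambda.\tag{9}$$

*Step 2: total variances.* For any sequence $f$, telescoping and Jensen's inequality over the action give
$$\mathcal V(f)\le\mathbb Ef_{\bar h+1}(s_{\bar h+1})^2-f_1(s_1)^2+\mathbb E\sum_{h\le\bar h}\Big(f_h(s_h)^2-\big(\mathbb E_aP_{s_h,a}f_{h+1}\big)^2\Big).\tag{10}$$
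Taking $f=Z$ and using (8), we get $\mathcal V(Z)\le\Lambda+2\Psi$.

Next, suppose $Y\in[0,1]$ satisfies $\mathbb E_aP_{s,a}Y_{h+1}\le Y_h(s)+\mathbb E_a\zeta_h(s,a)$ for some $\zeta\ge0$. Taking $f=1-Y$ in (10) gives
$$\mathcal V(Y)\le1-(1-Y_1(s_1))^2+2\langle\zeta\rangle\le2Y_1(s_1)+2\langle\zeta\rangle.$$
By the Bellman equations, both $V^*$ and $G$ satisfy the hypothesis with $\zeta=0$. So $\mathcal V(V^*)\le2$ and $\mathcal V(G)\le2\Delta$.

In the chosen model, $W_h(s)\ge\mathbb E_a\tilde P_{s,a}W_{h+1}$. So $W$ satisfies the hypothesis with $\zeta_h=|(\tilde P-P)W_{h+1}|$. Lemma 12 and Cauchy–Schwarz then give
$$\mathcal V(W)\lesssim\tilde\eta+\sqrt{S\Lambda\,\mathcal V(W)}+S\Lambda,$$
and hence $\mathcal V(W)\lesssim\tilde\eta+S\Lambda$.

*Step 3: conclusion.* Substituting these bounds in (9) gives
$$\Psi\lesssim\sqrt\Lambda+\sqrt{S\Lambda(\tilde\eta+\Delta)}+\sqrt{S\Lambda\Psi}+S\Lambda.$$
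The term containing $\Psi$ on the right can be absorbed into the left side at a cost of $O(S\Lambda)$. Together with $Z_1(s_1)\le\Psi+\Lambda$, this proves the lemma. ∎
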